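# Minimax estimation of the parameters of an ODE that holds only most of the time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step estimators of the parameters of an ordinary differential equation (ODE) reach the root-$n$ rate when the equation is exact. We determine how much of this rate survives when the equation fails on a small unknown set of times, as one would hope to allow with an $L^1$ criterion. The vector field is smooth and identifiable, and all states are observed at $n$ equally spaced times in Gaussian noise of known variance. If the forcing is bounded in the Sobolev space $H^m$ and vanishes outside a set of small fixed measure $\varepsilon$, the minimax rate is $(n\log n)^{-m/(2m+3)}$. We obtain the rate jointly in $n$ and $\varepsilon$, and show that root-$n$ estimation is possible if and only if $\varepsilon=O(n^{-1/(2m+1)})$. If the trajectory receives $J\ge2$ unknown impulses, the rate is $\min\{1,J^{3/2}/\sqrt{n\log J}\}$. The lower bounds hold for all estimators. They are attained in probability by a single two-step estimator that knows neither $m$, $\varepsilon$ nor $J$.

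## 1. Introduction

A differential equation is rarely exact during a whole experiment. A dose is given, a stock is harvested or a thermostat fails for a while, and such events may go unrecorded. The state then obeys

$$\dot x(t)=F(t,x(t),\theta)+s(t),\qquad t\in[0,1],\tag{1.1}$$

where $F$ is known and $s$ is an unknown forcing that is zero most of the time. We ask how accurately $\theta$ can be estimated from $n$ noisy observations of $x$.

For $s=0$, the two-step method of Varah [15] first computes a smoother $\hat x$ and then matches its derivative to the vector field. Brunel [2] studied the criteria $\|\dot{\hat x}-F(\cdot,\hat x,\eta)\|_{L^q(w)}$. He found that $q=2$ gives the root-$n$ rate when the weight $w$ vanishes at both ends of the interval. Gugushvili and Klaassen [7] proved such a theorem for kernel smoothers, and integral and weak forms of the method are treated in [6, 4]. With oscillating derivative estimates in mind, Brunel closes by suggesting $q=1$ as a robust alternative.

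An $L^1$ criterion does ignore residuals carried by a small set: under (1.1), $\theta$ remains the exact minimizer of its population version (Remark 2.1). One may therefore hope to have this robustness together with the root-$n$ rate. Gradient matching is expected in [8] to be fairly robust to additive disturbances, and Brunel and Clairon [3, Remark 2.4] raise the problem of an unknown forcing without analysing it theoretically. Root-$n$ results under misspecification [1] concern the $L^2$ projection, which in general differs from $\theta$. The lower bounds of [13] concern unknown vector fields. We know of no earlier minimax bound for $\theta$ under a forcing with small support.

We show that no estimator has both properties. Assume a smooth identifiable field, a regular design and Gaussian noise of known variance. Suppose that $\|s^{(m)}\|_2$ is bounded and that $s$ vanishes outside a set of measure $\varepsilon$, with $\varepsilon$ below a constant that depends on the model. The minimax rate is then

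$$\frac1{\sqrt n}\,\frac{(1+N)^{3/(4m+6)}}{\{\log(2+N)\}^{m/(2m+3)}},\qquad N=n\varepsilon^{2m+1}.\tag{1.2}$$

For fixed $\varepsilon$, however small, this is of order $(n\log n)^{-m/(2m+3)}$. It improves only by a logarithm on the rate $n^{-m/(2m+3)}$ for estimating the derivative of a curve with $m+1$ derivatives and no model at all [14]. For $J$ impulses of arbitrary sizes at arbitrary times, the rate is

$$\rho_n(J)=\min\Big\{1,\ \frac{(J+1)^{3/2}}{\sqrt{n\log(J+2)}}\Big\}.\tag{1.3}$$

The closest results concern other models. Cai and Jin [5] and Kotekal and Gao [10] estimate the null mean of independent Gaussian variables, some of which are shifted. We borrow from them the gain of a logarithm by Fourier deconvolution. Their lower bounds do not apply here, because the data contain the whole integrated path, which can be examined at every scale and feeds back into $F$. Our priors use Lévy processes whose characteristic exponents agree at low frequencies, an idea used by Jacod and Reiss [9] for volatility estimation. Nearly nonparametric rates for non-smooth functionals go back to [12]. The new ingredients of the lower bound are a dimension-free comparison of Poisson superpositions in Gaussian noise, and a feedback construction that transfers it to a nonlinear ODE.

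Section 2 sets up the model, defines the estimator and bounds its error at one scale. Section 3 proves the lower bounds and derives the minimax rates. Section 4 treats two examples.

## 2. A robust two-step estimator

### 2.1. Statistical model

We observe

$$y_i=x(t_i)+\sigma\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

where the $\xi_i$ are independent $N(0,I_d)$ vectors and $\sigma>0$ is known. To cover impulses, we write (1.1) in integrated form,

$$x(t)=x_0+\int_0^tF(u,x(u),\theta)\,du+S(t),\tag{2.1}$$

with $x_0$ unknown and $S$ right-continuous and of bounded variation. The derivatives of $F$ in $x$ and $\theta$ are denoted by $D_1F$ and $D_2F$.

**(A)** The set $\Theta\subset\mathbb R^p$ is compact and convex. On $[0,1]\times\mathbb R^d\times\Theta$, the functions $F$, $D_1F$ and $D_2F$ are bounded by $L$ and are $L$-Lipschitz.

Identifiability along a curve $x$ is measured by

$$\kappa(x)=\inf_{\eta\ne\eta'}\frac1{|\eta-\eta'|}\int_0^1|F(t,x(t),\eta)-F(t,x(t),\eta')|\,dt .$$

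By (A), $\kappa(x)\le L$ and $|\kappa(x)-\kappa(x')|\le L\|x-x'\|_\infty$.

Fix $\kappa_0>0$ and a closed set $\mathcal K\subset\mathbb R^d$, possibly the whole space. A curve is *admissible* if it stays in $\mathcal K$ and $\kappa(x)\ge\kappa_0$. Some condition of this kind is needed, since a forcing could move the state to a region where $F$ does not depend on $\theta$. When $\mathcal K$ is compact, any $C^2$ field satisfies (A) after a smooth cutoff outside $\mathcal K$.

**(B)** For some $\theta^*$ in the interior of $\Theta$, the unforced equation has a solution $x^*$ that stays in the interior of $\mathcal K$ and satisfies $\kappa(x^*)>\kappa_0$.

Under (B), every curve uniformly close enough to $x^*$ is admissible. The inequality in (B) holds, for a small ball $\Theta$ and a small $\kappa_0$, whenever $\int_0^1 D_2F^\top D_2F\,dt$ is nonsingular along $x^*$. This is the local identifiability condition of [2, Remark 2.1].

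Fix an integer $m\ge1$ and $B>0$. We consider two classes of pairs $(\theta,x)$ that satisfy (2.1) with $x$ admissible.

- In $\mathcal S(\varepsilon)$, $0<\varepsilon\le1$, the function $S$ has a derivative $s\in H^m$ with $\|s^{(m)}\|_2\le B$, and the set $\{s\neq0\}$ has measure at most $\varepsilon$.
- In $\mathcal I(J)$, $J\ge0$, the function $S$ is a step function with at most $J$ jumps.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $J$, $\varepsilon$, the scale, or the member of the class.

**Remark 2.1** (**The $L^1$ criterion**). Let $R^1(\eta)=\|\dot x-F(\cdot,x,\eta)\|_1$ and $(\theta,x)\in\mathcal S(\varepsilon)$. Splitting the integral according to whether $s=0$ gives

$$R^1(\eta)-R^1(\theta)\ge(\kappa_0-2L\varepsilon)|\eta-\theta|.$$

For $\varepsilon<\kappa_0/(2L)$, $\theta$ is thus the unique minimizer of $R^1$. Our lower bound therefore applies to every estimator of the quantity targeted by Brunel's unweighted $L^1$ criterion.

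### 2.2. Principle

Each disturbance creates a boundary at which Brunel's weight ought to vanish. Since these boundaries are unknown, we use many weights with short supports and combine the resulting equations robustly.

Let $k=\lfloor\sqrt n\rfloor$. Divide the time axis into consecutive *cells* of length $k/n$, open on the left. The first step is the piecewise constant spline $\hat x$, equal on each complete cell to the mean of its $k$ observations.

A *scale* is a number $h=2^ik/n$, $i\ge1$, such that $M=\lfloor1/h\rfloor$ lies in $[2,n^{2/5}]$. Note that $1/(2M)\le h\le1/M$. The *blocks* at this scale are $I_j=((j-1)h,jh]$ for $j\le M$. Let

$$w_j(t)=4h^{-2}\operatorname{dist}(t,\partial I_j)\,1_{I_j}(t),$$

so that $\int w_j=1$. The weighted residuals, in the weak form of [4], are

$$r_j(\eta)=-\int\dot w_j\,\hat x\,dt-\int w_j\,F(t,\hat x(t),\eta)\,dt .$$

The first term is $2/h$ times the difference between the sample means on the two halves of $I_j$. Its covariance is $\tau^2I_d$, where $\tau=4\sigma(nh^3)^{-1/2}$.

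We first compute an $L^1$ estimator,

$$\tilde\theta_h\in\arg\min_{\eta\in\Theta}\sum_{j=1}^M|r_j(\eta)|.$$

To refine it, put $\Omega=\frac12\sqrt{\log M}$ and define, for $u\in\mathbb R^d$,

$$\Lambda(u)=\frac1d\sum_{l=1}^d\int_0^1\cos(v\Omega u_l)\,e^{v^2\Omega^2/2}dv,\qquad \Lambda_0(u)=\frac1d\sum_{l=1}^d\frac{\sin u_l}{u_l}.$$

For $Z\sim N(0,I_d)$ we have

$$E\Lambda(u+Z)=\Lambda_0(\Omega u).\tag{2.2}$$

Moreover, $|\Lambda|\le M^{1/8}$ and $\Lambda$ is $\Omega M^{1/8}$-Lipschitz. With $C_0=12\sqrt d/\kappa_0$, let $\hat\theta_h$ maximize

$$T(\eta)=\frac1M\sum_{j=1}^M\Lambda\big(r_j(\eta)/\tau\big)\quad\text{over }\{\eta\in\Theta:|\eta-\tilde\theta_h|\le C_0\tau\}.$$

The scale is chosen by Lepski's rule [11]. Let $\varrho(h)=8\tau/(\kappa_0\Omega)$, which increases when $h$ is halved. The final estimator $\hat\theta_n$ is $\hat\theta_h$ for the largest scale $h$ such that

$$|\hat\theta_h-\hat\theta_{h'}|\le2\varrho(h')\quad\text{for all scales }h'<h.$$

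It uses only $F$, $\Theta$, $\sigma$ and $\kappa_0$, and it never integrates the ODE.

### 2.3. Error at a fixed scale

Let $c_d=\inf_{|u|\ge1}(1-\Lambda_0(u))$, which lies in $(0,1]$, and let $\beta=c_d\kappa_0/(16L)\le1/16$. We call a block *quiet* if the total variation of $S$ on it is at most $\delta h$, where $\delta=\min\{1,\beta\tau/\Omega\}$.

**Proposition 2.1.** *Assume (A). There are constants $M_0$ and $C$ with the following property. Let $x$ be an admissible solution of (2.1), and let $h$ be a scale with $M\ge M_0$ at which at most $\beta M$ blocks are not quiet. Then, with probability at least $1-CM^{-1/4}$,*

$$|\tilde\theta_h-\theta|\le C_0\tau\qquad\text{and}\qquad|\hat\theta_h-\theta|\le\varrho(h).$$

*Proof.* We enlarge $M_0$ as needed. Write $\bar x=E\hat x$ and $e=\hat x-\bar x$. Then

$$r_j(\eta)=\mu_j(\eta)+\tau Z_j-\zeta_j(\eta),$$

where the $Z_j=-\tau^{-1}\int\dot w_je$ are independent $N(0,I_d)$ vectors, and

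$$\mu_j(\eta)=-\int\dot w_j\bar x-\int w_jF(t,\bar x,\eta),\qquad \zeta_j(\eta)=\int w_j\,[F(t,\hat x,\eta)-F(t,\bar x,\eta)].$$

Both $r_j$ and $\mu_j$ are $L$-Lipschitz in $\eta$.

*Remainders.* The values of $e$ on different cells are independent $N(0,\sigma^2I_d/k)$ vectors. Taylor's formula gives

$$\zeta_j(\theta)=\int w_jD_1F(t,\bar x,\theta)\,e+O\Big(\int w_j|e|^2\Big).$$

The first term is centred with second moment at most $C/(nh)$. The second has expectation at most $C/k$. Hence $E|\zeta_j(\theta)|\le C\tau/M$. With $e_j=\int w_j|e|$, we also have

$$|\zeta_j(\eta)-\zeta_j(\theta)|\le L|\eta-\theta|\,e_j,\qquad Ee_j\le Cn^{-1/4}\le CM^{-1/2}.\tag{2.3}$$

Put $W=M^{-1}\sum_j(|\zeta_j(\theta)|/\tau+e_j)$. By the inequalities of Markov and Chebyshev, outside an event of probability $CM^{-1/4}$,

$$W\le M^{-1/4},\qquad M^{-1}\sum_j|Z_j|\le2\sqrt d.\tag{2.4}$$

*Quiet blocks.* Let $Q$ be the set of quiet blocks. For $j\in Q$, the variation of $x$ on $I_j$ is at most $(L+1)h$. On each cell, $|\bar x-x|$ is at most the variation of $x$ on that cell. Therefore $\int_{I_j}|\bar x-x|\le Ch/\sqrt n$.

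Since $w_j$ vanishes at the ends of $I_j$, integration by parts gives

$$-\int\dot w_jx=\int w_jF(t,x,\theta)+\int w_j\,dS.$$

Using $w_j\le2/h$ and $|\dot w_j|\le4/h^2$, we obtain

$$|\mu_j(\theta)|\le2\delta+\frac C{h\sqrt n}\le2\delta+C\tau M^{-1/2}\le\frac{3\beta\tau}\Omega,\qquad j\in Q.\tag{2.5}$$

Let $d_j(\eta)=\mu_j(\theta)-\mu_j(\eta)$. As $D_2F$ is Lipschitz, for $j\in Q$ and $t\in I_j$ we have

$$|d_j(\eta)-[F(t,x(t),\eta)-F(t,x(t),\theta)]|\le Ch|\eta-\theta|.$$

The quiet blocks cover $[0,1]$ up to a set of measure $\beta+h$. Admissibility thus gives, for all $\eta\in\Theta$,

$$\frac1M\sum_{j\in Q}|d_j(\eta)|\ge(\kappa_0-L\beta-Ch)|\eta-\theta|\ge\tfrac34\kappa_0|\eta-\theta|.\tag{2.6}$$

*The $L^1$ estimator.* For $j\notin Q$, we have $|r_j(\eta)|-|r_j(\theta)|\ge-L|\eta-\theta|$. For $j\in Q$, (2.3) gives

$$|r_j(\eta)|-|r_j(\theta)|\ge|d_j(\eta)|-L|\eta-\theta|e_j-2|r_j(\theta)|.$$

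Take $\eta=\tilde\theta_h$ and average over $j$. By minimality and (2.4)–(2.6),

$$\big(\tfrac34\kappa_0-L\beta-LW\big)|\tilde\theta_h-\theta|\le\frac2M\sum_{j\in Q}|r_j(\theta)|\le6\sqrt d\,\tau .$$

The factor on the left is at least $\kappa_0/2$, which proves the first bound. Consequently $\theta$ is feasible in the maximization of $T$, and $\hat\theta_h$ lies in $\mathcal B=\{\eta\in\Theta:|\eta-\theta|\le2C_0\tau\}$.

*The refinement.* Let $T_1(\eta)=M^{-1}\sum_j\Lambda(Z_j+\mu_j(\eta)/\tau)$. By (2.2), its expectation is

$$T_0(\eta)=M^{-1}\sum_j\Lambda_0\big(\Omega\mu_j(\eta)/\tau\big).$$

By (2.3) and (2.4), $\sup_{\mathcal B}|T-T_1|\le C\Omega M^{-1/8}$. For each $\eta$, Hoeffding's inequality gives

$$P\big(|T_1(\eta)-T_0(\eta)|>M^{-1/8}\big)\le2e^{-\sqrt M/2}.$$

The set $\mathcal B$ has a $\tau M^{-1/2}$-net with at most $CM^{p/2}$ points, and $T_0,T_1$ are $L\Omega M^{1/8}/\tau$-Lipschitz. So, outside a further event of probability $CM^{-1/4}$,

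$$\sup_{\mathcal B}|T-T_0|\le C\Omega M^{-1/8}\le2\beta.\tag{2.7}$$

Since $|\Lambda_0|\le1$ and $1-\Lambda_0(u)\le|u|^2/6$, (2.5) gives $T_0(\theta)\ge1-3\beta$.

Now suppose that $|\eta-\theta|\ge\varrho(h)$. By (2.6) and $|d_j(\eta)|\le L|\eta-\theta|$, at least $M\kappa_0/(2L)$ quiet blocks satisfy $|d_j(\eta)|\ge\kappa_0|\eta-\theta|/4$. On these blocks, $\Omega|\mu_j(\eta)|/\tau\ge2-3\beta\ge1$. Hence

$$T_0(\eta)\le1-c_d\kappa_0/(2L)=1-8\beta.$$

By (2.7), no such $\eta\in\mathcal B$ maximizes $T$. □

## 3. Minimax rates

For the lower bound, we hide a change of $\theta$ among many small random pulses. We first do this in a linear Gaussian problem, and then transfer the construction to the ODE.

### 3.1. Hiding a drift among Poisson pulses

Fix an even, smooth, compactly supported function $\chi$ that equals $1$ on $[-1,1]$. Let $\psi$ be the real Schwartz function defined by

$$\int e^{i\omega z}\psi(z)\,dz=i\omega\chi(\omega).$$

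Let $\nu_0$ and $\nu_1$ be the measures whose densities are the positive and negative parts of $\psi$. They have finite moments of all orders and the same total mass $\bar\nu$.

For $\lambda>0$ and $l\in\{0,1\}$, let $\Pi_l$ be a Poisson process on $(0,1]\times\mathbb R$ with intensity $\lambda\,du\,\nu_l(dz)$.

**Proposition 3.1.** *Let $V:[0,1]\to\mathbb R^D$ be measurable, with $|V|\le v\le1$. Let $\xi\sim N(0,I_D)$ be independent of $\Pi_0$ and $\Pi_1$, and put*

$$Y_l=\xi+\sum_{(u,z)\in\Pi_l}zV(u)+l\lambda\int_0^1V(u)\,du .$$

*The total variation distance between the laws of $Y_0$ and $Y_1$ is at most $C\lambda e^{-1/(4v^2)}$, where $C$ depends only on $\chi$.*

*Proof.* The characteristic function of $Y_l$ is $\exp(-|\omega|^2/2+\Psi_l(\omega))$, where

$$\Psi_l(\omega)=\lambda\iint(e^{iz\omega^\top V(u)}-1)\,\nu_l(dz)\,du+il\lambda\int\omega^\top V(u)\,du.$$

By the choice of $\psi$,

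$$\Psi_0(\omega)-\Psi_1(\omega)=\lambda\int_0^1i\,\omega^\top V(u)\,\{\chi(\omega^\top V(u))-1\}\,du .$$

We use the identity

$$e^{\Psi_0}-e^{\Psi_1}=(\Psi_0-\Psi_1)\int_0^1e^{(1-r)\Psi_0+r\Psi_1}dr .$$

Each integrand on the right is the characteristic function of a shifted compound Poisson law. The integral is therefore the characteristic function of a probability measure $\mathsf Q$. It follows that the two laws differ by $\lambda\int_0^1G_u*\mathsf Q\,du$, where $G_u$ has Fourier transform

$$i\,\omega^\top V(u)\,\{\chi(\omega^\top V(u))-1\}\,e^{-|\omega|^2/2}.$$

If $V(u)=0$, then $G_u=0$. Otherwise, put $v_u=|V(u)|$ and rotate $V(u)$ onto the first axis. Then $G_u$ is the product of a standard Gaussian density in the other coordinates and a function $H$ of the first coordinate, with

$$\hat H(\omega)=iv_u\omega\,\{\chi(v_u\omega)-1\}\,e^{-\omega^2/2}.$$

This transform vanishes on $[-1/v,1/v]$, and $|\hat H|+|\hat H'|\le C(1+\omega^2)e^{-\omega^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's identity,

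$$\|G_u\|_1=\|H\|_1\le C(\|\hat H\|_2+\|\hat H'\|_2)\le Ce^{-1/(4v^2)}.$$

Convolution with $\mathsf Q$ does not increase the $L^1$ norm, and the result follows. □

### 3.2. Least favourable forcings

**Proposition 3.2.** *Assume (A) and (B). There are constants $c>0$ and $M_1$ with the following property. Let $M\ge M_1$ be an integer, and consider either*

- *$\mathcal C=\mathcal I(2M)$, with $M^3\le n\log M$; or*
- *$\mathcal C=\mathcal S(\varepsilon)$, with $M^{2m+3}\le n\varepsilon^{2m+1}\log M$.*

*Then every estimator $\check\theta$ satisfies*

$$\sup_{(\theta,x)\in\mathcal C}P\Big(|\check\theta-\theta|\ge\frac{c\,M^{3/2}}{\sqrt{n\log M}}\Big)\ge\frac14.$$

*Proof.* In both cases $M^3\le n\log M$, and hence $M\le n$. In this proof, $h=1/M$ and $I_j=((j-1)h,jh]$. Fix $\gamma\in(0,1]$ with $\gamma\bar\nu\le1/20$, and set

$$\lambda=\gamma M,\qquad a=c_1\sigma\sqrt{\frac M{n\log M}},\qquad\Delta=\lambda a .$$

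The constant $c_1\le1$ will be taken small, and then $M_1$ large. The constants $C$ below depend on neither. Note that $a\le c_1\sigma/M$, $\Delta\le c_1\sigma$ and $\Delta h\le a$.

Let $\theta_0=\theta^*$. For small $c_1$, we can choose $\theta_1\in\Theta$ at distance $\Delta$ from $\theta_0$. The function

$$g(u)=\Delta^{-1}[F(u,x^*(u),\theta_1)-F(u,x^*(u),\theta_0)]$$

is bounded by $L$ and is $C$-Lipschitz.

*The priors.* For $\mathcal I(2M)$, let $b=0$ and $\Phi=1_{[0,\infty)}$. For $\mathcal S(\varepsilon)$, let $b=\varepsilon h/2$ and $\Phi(t)=\int_{-\infty}^{t/b}\varphi$, where $\varphi$ is a fixed smooth even probability density supported in $[-1/2,1/2]$. In both cases put $\Phi_+(t)=\Phi(t-b/2)$.

For $u\in I_j$, define

$$K(t,u)=\Phi(t-u)-\Phi_+(t-jh),\qquad K_0(t,u)=1_{\{u\le t\}}-\Phi_+(t-jh).$$

Both kernels are bounded by $1$ and vanish when $|t-u|>2h$. Moreover, $K_0(t,u)=0$ for $u>t$.

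Under prior $l$, the parameter is $\theta_l$ and the trajectory is $x=x^*+X$, where

$$X(t)=a\sum_{(u,z)\in\Pi_l}z\,g(u)K(t,u)+\int_0^1f(u)K_0(t,u)\,du,\tag{3.1}$$

$$f(u)=F(u,x^*(u)+X(u),\theta_l)-F(u,x^*(u),\theta_0).$$

This is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. Picard iteration gives a unique bounded solution, which is measurable in $\Pi_l$.

Expanding the kernels shows that $x$ satisfies (2.1) with parameter $\theta_l$ and

$$S(t)=a\sum_{\Pi_l}z\,g(u)\Phi(t-u)-\sum_{j=1}^MR_j\Phi_+(t-jh),\tag{3.2}$$

$$R_j=a\sum_{\Pi_l,\ u\in I_j}z\,g(u)+\int_{I_j}f .$$

Thus the forcing consists of Poisson pulses, together with one pulse per block that cancels the deviation created in that block.

*Linearization.* Define

$$\tilde X(t)=a\sum_{\Pi_l}z\,g(u)K(t,u)+l\Delta\int_0^1g(u)K(t,u)\,du,$$

$$\Gamma(t)=\int_0^1g(u)\,[1_{\{u\le t\}}-\Phi(t-u)]\,du .$$

Then $X-\tilde X=\int(f-l\Delta g)K_0\,du+l\Delta\Gamma$. Since $|f-l\Delta g|\le L|X|$,

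$$|X(t)-\tilde X(t)|\le L\int_{|u-t|\le2h}|X(u)|\,du+\Delta|\Gamma(t)|.\tag{3.3}$$

The bracket in $\Gamma$ is, almost everywhere, an odd function of $t-u$ supported in $[-b/2,b/2]$. Hence $|\Gamma|\le Ch$ on $[0,1]$, and $|\Gamma|\le Ch^2$ on $[h,1-h]$. As $nh\ge1$, this gives $n^{-1}\sum_i|\Gamma(t_i)|^2\le Ch^3$.

Put $A_j=a\sum_{\Pi_l,\,u\in I_j}|z|$. Since $\lambda h\le1$, we have $EA_j^2\le Ca^2$. Also, $|\tilde X(t)|$ is at most $C$ times the sum of $a$ and of the $A_j$ whose blocks lie within $2h$ of $t$. Therefore

$$E\|\tilde X\|_2^2\le Ca^2,\qquad E\|\tilde X\|_\infty^2\le CMa^2.$$

The integral term in (3.3) defines an operator of norm at most $4Lh\le1/2$ on both $L^2$ and $L^\infty$. It follows that

$$E\|X\|_2^2\le Ca^2,\qquad E\|X\|_\infty^2\le CMa^2\le C/M.\tag{3.4}$$

Each $u$ is within $2h$ of at most $5nh$ design points. By (3.3), (3.4) and the Cauchy–Schwarz inequality,

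$$E\sum_{i=1}^n|X(t_i)-\tilde X(t_i)|^2\le Cn(h^2a^2+\Delta^2h^3)\le Cnha^2\le Cc_1^2\sigma^2.\tag{3.5}$$

*The two laws of the data are close.* Two Gaussian laws with covariance $\sigma^2I$ and means $\mu,\mu'$ are within $|\mu-\mu'|/\sigma$ in total variation. Conditioning on $\Pi_l$ and using (3.5), we see that replacing $X$ by $\tilde X$ changes the law of the data by at most $Cc_1$.

After this replacement, the vector $((y_i-x^*(t_i))/\sigma)_{i\le n}$ is the vector $Y_l$ of Proposition 3.1, with

$$V(u)=\frac a\sigma\,\big(g(u)K(t_i,u)\big)_{i\le n}.$$

For small $c_1$,

$$|V(u)|^2\le\frac{5L^2c_1^2}{\log M}\le\frac1{8\log M}.$$

The proposition then gives a distance of at most $C\lambda M^{-2}\le C/M$. So the laws of the data under the two priors are within $Cc_1+C/M\le1/10$ of each other.

*The priors charge the class.* By (3.4) and (B), $x$ is admissible with probability at least $19/20$ when $M_1$ is large. By Markov's inequality, $\Pi_l$ has at most $M$ points with probability at least $19/20$. In that event, (3.2) has at most $2M$ jumps if $b=0$. If $b>0$, its derivative $s$ vanishes outside a set of measure $2Mb=\varepsilon$.

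It remains to bound $s^{(m)}$ when $b>0$. We have $\|\Phi^{(m+1)}\|_2^2=Cb^{-2m-1}$ and

$$|R_j|\le L\big(A_j+a+h^{1/2}\|X\|_{L^2(I_j)}\big).$$

Group the terms of (3.2) by block. At each time, at most three groups contribute to $s$. By the triangle inequality within each group, and by (3.4),

$$E\|s^{(m)}\|_2^2\le Cb^{-2m-1}\sum_jE(A_j^2+|R_j|^2)\le Cb^{-2m-1}Ma^2\le\frac{Cc_1^2M^{2m+3}}{n\varepsilon^{2m+1}\log M}\le Cc_1^2 .$$

For small $c_1$, we get $\|s^{(m)}\|_2\le B$ with probability at least $19/20$. Each prior therefore gives $\mathcal C$ a mass of at least $17/20$.

*Conclusion.* The events $\{|\check\theta-\theta_l|<\Delta/2\}$, $l=0,1$, are disjoint. The probabilities of their complements under the respective priors thus sum to at least $9/10$. Each of these probabilities is at most $\sup_{\mathcal C}P(|\check\theta-\theta|\ge\Delta/2)+3/20$. The supremum is therefore at least $3/10$. Finally, $\Delta=\gamma c_1\sigma M^{3/2}/\sqrt{n\log M}$. □

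### 3.3. The rates

With $N=n\varepsilon^{2m+1}$, put

$$J_n(\varepsilon)=\{N\log(2+N)\}^{1/(2m+3)}.$$

Then $\rho_n(J_n(\varepsilon))$ is of the order (1.2), uniformly in $\varepsilon\in(0,1]$. In this sense, a smooth forcing acts like $J_n(\varepsilon)$ impulses.

**Theorem 3.1** (**Minimax rates**). *Assume (A) and (B). Let $\mathcal C=\mathcal I(J)$, or let $\mathcal C=\mathcal S(\varepsilon)$ and $J=J_n(\varepsilon)$.*

**(i)** *There are $c>0$ and $n_0$, independent of $J$ and $\varepsilon$, such that for $n\ge n_0$ every estimator $\check\theta$ satisfies*

$$\sup_{(\theta,x)\in\mathcal C}P\big(|\check\theta-\theta|\ge c\rho_n(J)\big)\ge1/4 .$$

**(ii)** *In the second case, suppose that $\varepsilon\le\beta/8$. For each $\alpha>0$ there are $C_\alpha$ and $n_\alpha$, independent of $J$ and $\varepsilon$, such that for $n\ge n_\alpha$ the estimator of Section 2.2 satisfies*

$$\sup_{(\theta,x)\in\mathcal C}P\big(|\hat\theta_n-\theta|>C_\alpha\rho_n(J)\big)\le\alpha .$$

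*Proof.* (i) For impulses, take the largest integer $M\ge M_1$ with $2M\le J$ and $M^3\le n\log M$. For smooth forcing, take the largest $M\ge M_1$ with $M^{2m+3}\le N\log M$. When such an $M$ exists, maximality gives $M^{3/2}/\sqrt{n\log M}\ge c\rho_n(J)$, and Proposition 3.2 applies.

If there is no such $M$ and $n$ is large, then $J$ is bounded by a constant, so that $\rho_n(J)\le C/\sqrt n$. Take two unforced solutions starting from $x^*(0)$, with parameters $\theta^*$ and a point at distance $c'/\sqrt n$ from it. By Gronwall's lemma, they are uniformly within $Cc'/\sqrt n$ of each other. For small $c'$, both are admissible and the laws of the data are within $1/2$ in total variation. The two-point argument gives the claim.

(ii) We first show that there is a constant $A_0$ such that, at every scale with $M\ge A_0(J+1)$, at most $\beta M$ blocks are not quiet. For impulses this is immediate, because at most $J$ blocks contain a jump.

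For smooth forcing, let $\mathcal P$ be the perfect kernel of the closed set $\{s=0\}$. It differs from that set by countably many points, and it has no isolated point. By induction on the order, $s,s',\dots,s^{(m-1)}$ vanish on $\mathcal P$.

Let $I$ be an open interval that meets $\mathcal P$. Each component $U$ of $I\setminus\mathcal P$ has an endpoint in $\mathcal P$. Taylor's formula at that endpoint gives $\int_U|s|\le|U|^{m+1/2}\|s^{(m)}\|_{L^2(U)}$. Summing with the Cauchy–Schwarz inequality yields

$$\int_I|s|\le|I\setminus\mathcal P|^{m+1/2}\,\|s^{(m)}\|_{L^2(I)}.\tag{3.6}$$

By Markov's inequality, all but at most $\beta M$ blocks satisfy both

$$|I_j\setminus\mathcal P|\le\frac{2\varepsilon}{\beta M}\qquad\text{and}\qquad\|s^{(m)}\|^2_{L^2(I_j)}\le\frac{2B^2}{\beta M}.$$

Since $\varepsilon\le\beta/8$, the first bound is smaller than $h$. The interiors of these blocks therefore meet $\mathcal P$, and (3.6) gives $\int_{I_j}|s|\le Ch\,\varepsilon^{m+1/2}M^{-m}$.

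Now $\beta\tau/\Omega\ge cM^{3/2}/\sqrt{n\log M}$. So these blocks are quiet once $M$ is large and $M^{2m+3}/\log M\ge CN$. Both conditions hold for $M\ge A_0(J_n(\varepsilon)+1)$ with $A_0$ large. This proves the claim.

Next, let $A\ge\max(A_0,M_0)$, and suppose that $A(J+1)\le n^{2/5}/3$. Halving the scale changes $M$ to $2M$ or $2M+1$. For large $n$, there is thus a scale $h_*$ with $A(J+1)\le M_*\le3A(J+1)$.

Apply Proposition 2.1 at all scales $h\le h_*$, and sum the geometric series of error probabilities. With probability at least $1-CA^{-1/4}$, we have $|\hat\theta_h-\theta|\le\varrho(h)$ at all these scales. In that event, $h_*$ satisfies Lepski's condition, and the selected scale is at least $h_*$. Hence

$$|\hat\theta_n-\theta|\le3\varrho(h_*)\le\frac{C_A\,(J+1)^{3/2}}{\sqrt{n\log(J+2)}} .$$

The error is also at most the diameter of $\Theta$. Choose $A$ so that $CA^{-1/4}\le\alpha$.

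Finally, if $A(J+1)>n^{2/5}/3$, then $\rho_n(J)=1$ for large $n$, and the diameter bound suffices. □

**Remark 3.1** (**Thresholds**). The theorem gives three exact conditions.

- Uniform root-$n$ estimation over $\mathcal S(\varepsilon_n)$ is possible if and only if $\varepsilon_n=O(n^{-1/(2m+1)})$.
- Uniform root-$n$ estimation over $\mathcal I(J_n)$ is possible if and only if $J_n$ is bounded.
- Uniformly consistent estimation over $\mathcal I(J_n)$ is possible if and only if $J_n=o((n\log n)^{1/3})$.

In the first range, (3.6) gives $\|s\|_1=O(n^{-1/2})$. For smooth forcing, the parametric rate thus survives only when the forcing moves the whole trajectory by $O(n^{-1/2})$.

**Remark 3.2** (**Size of the disturbances**). The lower bound does not rely on large departures from the model. By (3.4), the trajectories used in Proposition 3.2 are at $L^2$ distance $O_P(\sqrt{M/(n\log M)})$ from the exact solution $x^*$. This is far below the noise level of a single observation.

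## 4. Examples

The simplest model is $\dot x=\theta$, with $\Theta=[-1,1]$ and $\mathcal K=\mathbb R$. Every curve has $\kappa(x)=1$. The population $L^2(w)$ criterion is minimized at $\theta+\int ws/\int w$, whenever this point lies in $\Theta$. A forcing with small support therefore biases least-squares matching.

Under impulses, the data are a linear trend plus a step function plus noise. Suppose that the jump times are known, and that the segments contain $n_0,\dots,n_J$ observations. Least squares with one intercept per segment has variance

$$\frac{12\sigma^2n^2}{\sum_j(n_j^3-n_j)}\le\frac{12\sigma^2}{n/(J+1)^2-1/n},\qquad J+1<n.$$

With $J=\lfloor n^{2/5}\rfloor$ known times, the error is $O_P(n^{-1/10})$. With the same number of unknown times, Theorem 3.1 shows that no estimator is uniformly consistent. The loss comes from not knowing where the boundaries are.

The second example is the Lotka–Volterra system used in [2],

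$$\dot x_1=x_1(\theta_1+\theta_2x_2),\qquad\dot x_2=x_2(\theta_3+\theta_4x_1).$$

Take a positive non-stationary solution $x^*$ with $\theta_2^*\theta_4^*\neq0$. If one coordinate were constant, its equation would force the other to be constant too. Hence $x_1^*$ and $x_1^*x_2^*$ are linearly independent, and so are $x_2^*$ and $x_1^*x_2^*$.

As the field is linear in $\theta$, it follows that $\kappa(x^*)>0$. Let $\mathcal K$ be a compact neighbourhood of the orbit, let $\Theta$ be a ball around $\theta^*$, and let $\kappa_0<\kappa(x^*)$. After a cutoff, (A) and (B) hold. If an unknown forcing with $\|s'\|_2\le B$ may act during a small fixed fraction of the experiment, the minimax rate for the four coefficients is $(n\log n)^{-1/5}$.

## 5. Conclusion

For smooth identifiable models with Gaussian noise, we have found the exact order of the error caused by allowing the equation to fail on a small unknown set of times. When that set has fixed positive measure, no smoother, weight or criterion retains the root-$n$ rate, and neither does any other estimator. The two-step method nevertheless attains the best possible rate, once its weights are localized and its residuals are combined by a deconvolution criterion.

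Our upper bound uses the known Gaussian noise law. For smooth forcing, it also requires $\varepsilon$ to be below a constant that we have not optimized. The rate near the limit of identifiability, and the rate for partially observed systems, remain open.
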